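# Sharp two-sample rates for the general regularisation scheme and conditional density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general regularisation scheme estimates a function from $n$ observations and $m$ auxiliary points, with a known error bound governed by $\min(n,m)$. We show that each sample contributes through its own complexity, which on a product design is a partial effective dimension. This gives rates with separate exponents in $n$ and $m$, and we prove that they are minimax. We also obtain an oracle inequality that needs no source condition. For conditional density estimation, the scheme attains the minimax rate, for standard kernels with polynomially fewer auxiliary points than observations, and we determine the exact order of the number it needs.

## 1 Introduction

This paper determines how the accuracy of kernel regularisation depends on the sizes of the two samples from which it is computed. The general regularisation scheme (GRS) covers the Tikhonov, Landweber and spectral cut-off methods (Bauer et al., 2007). In regression, its optimal rates are described by a source condition and by the effective dimension $\mathcal N(\lambda)$ (Caponnetto & De Vito, 2007; Guo et al., 2017; Blanchard & Mücke, 2018; Lu et al., 2020). Targets outside the hypothesis space are treated by Fischer & Steinwart (2020) and Lin & Cevher (2020).

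Germain (2026) placed GRS in an abstract framework with $n$ observations and an auxiliary sample of size $m$. Under a source condition of order $r$, Theorem 2.4 of that paper bounds the errors in the reproducing kernel Hilbert space (RKHS) and in $L^2$ by multiples of
$$
(n^{-1/2}+m^{-1/2})^{\frac{r}{r+1}}\log\frac4\eta
\quad\text{and}\quad
(n^{-1/2}+m^{-1/2})^{\frac{2r+1}{2r+2}}\log\frac4\eta, \tag{1}
$$
with probability $1-\eta$. The closest refinements concern density ratios. Nguyen et al. (2024) bound the stochastic error of GRS through $(n^{-1/2}+m^{-1/2})\sqrt{\mathcal N^\infty(\lambda)}$, where $\mathcal N^\infty\ge\mathcal N$ is a uniform version of the effective dimension. Zellinger et al. (2023) obtain capacity-dependent rates for penalised estimators. The rates of Della Vecchia et al. (2025) and Liu & Guo (2026) are capacity-independent. Over Hölder classes, the pointwise minimax rate depends on $\min(n,m)$ (Holzmann & Meister, 2026). None of these rates assigns different complexities to the two samples.

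Our main application is conditional density estimation (CDE), where the samples play very different roles. The least-squares approach to CDE goes back to Sugiyama et al. (2010), an auxiliary sample also appears in Schuster et al. (2020), and minimax theory over classical smoothness classes can be found in Efromovich (2007). The estimator of Germain (2026) pairs each covariate $x_i\in\mathbb R^d$ with each auxiliary point $u_j\in\mathbb R$. Because of this pairing, the auxiliary points only have to resolve the direction of the response. We quantify this through the decomposition of Hoeffding (1948), which causes a related reduction of dimension in dyadic regression (Graham et al., 2021).

Section 2 recalls the framework, introduces the partial effective dimensions and states the general bounds. Section 3 deals with CDE. Standard tools are collected in Appendix A and the proofs in Appendix B.

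In short, we (i) replace (1) by a bound that holds under the same assumptions and gives the minimax rate in $(n,m)$, (ii) remove the source condition for bounded targets, and (iii) prove that GRS is minimax for CDE and find the order of $m$ at which it becomes so.

## 2 The general regularisation scheme

### 2.1 The framework

Let $V$ and $Z$ be random vectors and let $f_*$ be a real function on the state space $\mathcal Z$ of $Z$. Let $\mathcal H$ be an RKHS on $\mathcal Z$ with measurable kernel $k$, and put $k_z=k(\cdot,z)$. We write $\|\cdot\|_Z$ for the norm of $L^2(Z)$, and $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms on $\mathcal H$. We keep the assumptions of Germain (2026), after rescaling the kernel.

- **(A1)** $f_*\in L^2(Z)$.
- **(A2)** $\mathcal H$ is separable and $k(z,z)\le1$ for all $z$.
- **(A3)** A known linear operator $\mathcal T:L^2(Z)\to L^1(V)$ satisfies $\mathbb E[f(Z)f_*(Z)]=\mathbb E[\mathcal Tf(V)]$ for all $f$.
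- **(A4)** The functions $\xi_v:z\mapsto(\mathcal Tk_z)(v)$ satisfy $\|\xi_v\|_{\mathcal H}\le C_0$.

Set $\mathcal Lf=\mathbb E[f(Z)k_Z]$ and $b=\mathcal Lf_*=\mathbb E\xi_V$. The source condition reads as follows.

- **(A5)** The minimiser $f_{\mathcal H}$ of $\|f-f_*\|_Z$ over $\mathcal H$ with least norm exists, and $f_{\mathcal H}=\mathcal L^rw$ with $r\ge0$ and $\|w\|_{\mathcal H}\le R$.

In that case $\mathcal Lf_{\mathcal H}=b$. We observe i.i.d. copies $v_1,\dots,v_n$ of $V$ and one of two designs.

- **(S1)** An i.i.d. sample of $Z$ of size $m$.
- **(S2)** Independent i.i.d. samples $(x_i)_{i\le n}$ of $X$ and $(u_j)_{j\le m}$ of $U$, where $Z=(X,U)$ has independent components.

The $v_i$ may depend on the design. Setting (S1) is the case of (S2) in which $X$ is constant, so we work with (S2). The GRS estimator is
$$
\hat f_\lambda=g_\lambda(\hat{\mathcal L})\hat b,\qquad
\hat{\mathcal L}f=\frac1{nm}\sum_{i,j}f(x_i,u_j)k_{(x_i,u_j)},\qquad
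\hat b=\frac1n\sum_i\xi_{v_i},
$$
where $\lambda\in(0,1]$ and $g_\lambda$ is a regulariser of qualification $\bar r$. With $\rho_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)$, this means that
$$
(\sigma+\lambda)|g_\lambda(\sigma)|\le C,\qquad(\sigma+\lambda)^\nu|\rho_\lambda(\sigma)|\le C_\nu\lambda^\nu \tag{2}
$$
for $\sigma\in[0,1]$ and all finite $\nu\in[0,\bar r]$. The letters $C$ and $c$ denote positive constants that may depend on the regulariser and on the constants in the assumptions, but never on $n$, $m$, $\lambda$ or $\eta$.

### 2.2 Partial effective dimensions

Write $\mathcal L_\lambda=\mathcal L+\lambda I$, $\hat{\mathcal L}_\lambda=\hat{\mathcal L}+\lambda I$ and
$$
\|h\|_\lambda^2=\|\mathcal L_\lambda^{1/2}h\|_{\mathcal H}^2=\|h\|_Z^2+\lambda\|h\|_{\mathcal H}^2 .
$$

**Definition 2.1.** With suprema taken over all $h\in\mathcal H$ such that $\|h\|_\lambda\le1$, let
$$
a(z)=\sup h(z)^2,\qquad a_X(x)=\sup\mathbb E[h(x,U)^2],\qquad a_U(u)=\sup\mathbb E[h(X,u)^2].
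$$
The *partial effective dimensions* are $\mathcal N_X(\lambda)=\mathbb Ea_X(X)$ and $\mathcal N_U(\lambda)=\mathbb Ea_U(U)$. We also set
$$
\mathcal N(\lambda)=\mathbb Ea(Z),\qquad \mathcal N_V(\lambda)=\mathbb E\|\mathcal L_\lambda^{-1/2}\xi_V\|_{\mathcal H}^2,
$$
and denote by $\mathcal N^\infty,\mathcal N_X^\infty,\mathcal N_U^\infty$ the suprema of $1\vee a$, $1\vee a_X$, $1\vee a_U$.

Let $\zeta_z=k_z\otimes k_z$ and $A_z=\mathcal L_\lambda^{-1/2}\zeta_z\mathcal L_\lambda^{-1/2}$. Then $a(z)=\|A_z\|=\operatorname{Tr}A_z\le1/\lambda$, so $\mathcal N=\operatorname{Tr}(\mathcal L\mathcal L_\lambda^{-1})$ is the usual effective dimension. Moreover $a_U(u)=\|\mathbb EA_{(X,u)}\|$. Thus $\mathcal N_U$ averages the norm of an operator whose average trace is $\mathcal N$, and the same holds for $\mathcal N_X$. In particular,
$$
\max(\mathcal N_X,\mathcal N_U)\le\mathcal N\le1/\lambda,\qquad \mathcal N_V\le C_0^2/\lambda. \tag{3}
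$$
Under (S1) we have $\mathcal N_X\le1$ and $\mathcal N_U=\mathcal N$. Under (S2), $\mathcal N_U$ is often much smaller than $\mathcal N$. The following examples are verified in Appendix A.2.

#### 2.2.1 Product kernels

Let $k=k_X\otimes k_U$, with factors bounded by one and with decreasing eigenvalues $(\sigma_i^X)$ and $(\sigma_l^U)$. Then
$$
\mathcal N_U(\lambda)=\sum_l\frac{\sigma_1^X\sigma_l^U}{\sigma_1^X\sigma_l^U+\lambda}.
$$
Suppose that $\sigma_i^X\asymp i^{-1/\beta}$ and $\sigma_l^U\asymp l^{-1/\beta_U}$ with $\beta_U<\beta<1$. Then the eigenvalues of $\mathcal L$ satisfy $\sigma_j\asymp j^{-1/\beta}$, so $\mathcal N\asymp\lambda^{-\beta}$, whereas $\mathcal N_U\asymp\lambda^{-\beta_U}$.

#### 2.2.2 Sobolev kernels

Let $X$ and $U$ have densities bounded above and below on $[0,1]^d$ and $[0,1]$. Let $\mathcal H$ be the Sobolev space $H^\tau([0,1]^{d+1})$ with an equivalent norm and $2\tau>d+1$, as is the case for Matérn kernels. Then $\sigma_j\asymp j^{-2\tau/(d+1)}$ and
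$$
\mathcal N^\infty(\lambda)\le C\lambda^{-\frac{d+1}{2\tau}},\qquad \mathcal N_U^\infty(\lambda)\le C\lambda^{-\frac1{2\tau}} .
$$

#### 2.2.3 Gaussian kernels

For the same design and $k(z,z')=\exp(-|z-z'|^2/(2\gamma^2))$, we have, uniformly in $\gamma\in(0,1]$,
$$
\mathcal N^\infty(\lambda)\le C\big(\gamma^{-1}\log^2(e/\lambda)\big)^{d+1},\qquad \mathcal N_U^\infty(\lambda)\le C\gamma^{-1}\log^2(e/\lambda).
$$

### 2.3 Asymptotic properties

For $\eta\in(0,1)$, put $t=\log(4/\eta)$ and
$$
\mathcal D(\lambda)=\frac{\mathcal N_V(\lambda)+\mathcal N_X(\lambda)}n+\frac{\mathcal N_U(\lambda)}m,\qquad
\varepsilon=\sqrt{t\,\mathcal D(\lambda)}+\frac{t}{\sqrt\lambda\,\min(n,m)} .
$$
Explicit rates will be expressed through two exponents $\beta_1,\beta_2\in[0,1]$.

- **(A6)** $\mathcal N_V(\lambda)+\mathcal N_X(\lambda)\le C_1\lambda^{-\beta_1}$ and $\mathcal N_U(\lambda)\le C_1\lambda^{-\beta_2}$ for all $\lambda\in(0,1]$.

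We then set
$$
\lambda_*=\max\Big(n^{-\frac1{2r+1+\beta_1}},\,m^{-\frac1{2r+1+\beta_2}}\Big).
$$
Our upper bounds rest on two concentration results.

**Lemma 2.2.** *Under (A1)–(A4), let $\Delta_\lambda=\|\mathcal L_\lambda^{-1/2}(\hat{\mathcal L}-\mathcal L)\|_{\rm HS}$. With probability at least $1-\eta$,*
$$
\|\mathcal L_\lambda^{-1/2}(\hat b-b)\|_{\mathcal H}+\Delta_\lambda\le C\varepsilon .
$$

**Lemma 2.3.** *Under (A2), let $\ell=\log(24/(\lambda\eta))$ and suppose that*
$$
\frac{\ell\,\mathcal N_X^\infty(\lambda)}n+\frac{\ell\,\mathcal N_U^\infty(\lambda)}m+\frac{\ell^2\mathcal N^\infty(\lambda)}{nm}\le\frac1{400}. \tag{4}
$$
*Then $\mathcal L_\lambda\preceq2\hat{\mathcal L}_\lambda$ with probability at least $1-\eta$.*

Our main result is the following.

**Theorem 2.4.** *Let (A1)–(A5) hold in Setting (S1) or (S2), and fix $K>0$.*

*(a) If $\varepsilon\le K\sqrt\lambda$, then with probability at least $1-\eta$,*
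$$
\begin{aligned}
\|\hat f_\lambda-f_{\mathcal H}\|_{\mathcal H}&\le C\big(\lambda^r+\varepsilon/\sqrt\lambda\big)&&\text{if } r\le\bar r,\\
\|\hat f_\lambda-f_{\mathcal H}\|_Z&\le C\big(\lambda^{r+1/2}+\varepsilon\big)&&\text{if } r\le\bar r-1/2 .
\end{aligned}
$$

*(b) If (A6) holds, $\lambda_*\le\lambda\le2\lambda_*$ and $\lambda_*^r\sqrt t\le K$, then with probability at least $1-\eta$ and for the same ranges of $r$,*
$$
\begin{aligned}
\|\hat f_\lambda-f_{\mathcal H}\|_{\mathcal H}&\le C\Big(n^{-\frac r{2r+1+\beta_1}}+m^{-\frac r{2r+1+\beta_2}}\Big)\sqrt{\log(4/\eta)},\\
\|\hat f_\lambda-f_{\mathcal H}\|_Z&\le C\Big(n^{-\frac{r+1/2}{2r+1+\beta_1}}+m^{-\frac{r+1/2}{2r+1+\beta_2}}\Big)\sqrt{\log(4/\eta)} .
\end{aligned}
$$

By (3), Assumption (A6) always holds with $\beta_1=\beta_2=1$. This worst case already gives (1), with the square root of the logarithm. Both exponents in part (b) are exact.

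**Theorem 2.5.** *Let $r\ge0$, $\beta_1\in[0,1]$ and $\beta_2\in(0,1)$. There are a kernel $k$, an operator $\mathcal T$ and a family $\mathcal P$ of laws of $(V,Z)$ that satisfy (A1)–(A6) and $\mathcal N(\lambda)\le C_1\lambda^{-\beta_2}$ with common constants, such that for all $n,m$ and every estimator $\tilde f$,*
$$
\sup_{\mathcal P}\mathbb P\big[\|\tilde f-f_{\mathcal H}\|_{\mathcal H}\ge c\lambda_*^r\big]\ge\frac14,\qquad
\sup_{\mathcal P}\mathbb P\big[\|\tilde f-f_{\mathcal H}\|_Z\ge c\lambda_*^{r+1/2}\big]\ge\frac14 .
$$
*The construction lies in Setting (S1), hence also in (S2).*

**Remark 2.6.** Remark 2.5 of Germain (2026) suggests that, for $m=n$, the faster rates of regression follow from $\mathcal N(\lambda)\le C\lambda^{-\beta}$. Theorem 2.5 with $\beta_1=1$ and $\beta_2=\beta$ shows that no estimator achieves them uniformly over the abstract framework. Control of $\mathcal N_V$ is needed as well. Section 3 shows that this control is available for CDE.

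For bounded targets, the source condition can be dropped.

**Theorem 2.7.** *Let (A1)–(A4) and (4) hold, with $|f_*|\le M$ and $\bar r\ge1/2$. With probability at least $1-2\eta$,*
$$
\|\hat f_\lambda-f_*\|_Z^2\le\frac C\eta\Big(\min_{f\in\mathcal H}\big\{\|f-f_*\|_Z^2+\lambda\|f\|_{\mathcal H}^2\big\}+\mathcal D(\lambda)+\frac{\mathcal N(\lambda)}{nm}\Big),
$$
*where $C$ depends only on $M$ and the regulariser.*

Since $C$ does not depend on the kernel, the bandwidth may vary with $n$.

## 3 Conditional density estimation

Let $V=(X,Y)$ with $Y$ real, and let $U$ be independent of $V$, with a known bounded density $q_U$ supported on $\mathcal U$. The target is the conditional density $f_*(x,u)=q_{Y|X=x}(u)$ for $u\in\mathcal U$. As in Germain (2026), $Y$ may fall outside $\mathcal U$, and $\mathcal Tf(x,y)=f(x,y)q_U(y)$. We use Setting (S2) with $v_i=(x_i,y_i)$ and an independent sample $(u_j)$. Since $\xi_{(x,y)}=q_U(y)k_{(x,y)}$, a change of measure gives
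$$
\mathcal N_V(\lambda)=\mathbb E[q_U(U)f_*(Z)a(Z)]\le\|q_U\|_\infty\|f_*\|_\infty\,\mathcal N(\lambda). \tag{5}
$$

### 3.1 Minimax rates and the size of the auxiliary sample

Fix the kernel and the laws of $X$ and $U$. Let $\mathcal F$ be the set of conditional laws for which $f_*=\mathcal L^rw$ with $\|w\|_{\mathcal H}\le R$. The lower bounds use two further conditions.

- **(B1)** $U$ is uniform on $[0,1]$, $k\ge0$, $\inf_z\mathbb Ek(z,Z)>0$, and $\sigma_j\asymp j^{-1/\beta}$ with $\beta\in(0,1)$.
- **(B2)** There is a function $\varphi\ge0$ with $\mathbb E\varphi(X)^2=1$ and, for each small $\lambda$, a finite-dimensional space $E_\lambda$ of functions on $[0,1]$ such that $\dim E_\lambda\ge c\lambda^{-\beta_U}$ and $\lambda\|\varphi\otimes\psi\|_{\mathcal H}^2\le\mathbb E\psi(U)^2$ for all $\psi\in E_\lambda$.

For uniform $U$, both conditions hold for Matérn kernels, with $\beta=(d+1)/(2\tau)$ and $\beta_U=1/(2\tau)$. They also hold for the polynomially decaying product kernels of Section 2.2.1 if the factors are bounded below by a positive constant.

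**Theorem 3.1.** *Let $0\le r\le\bar r-1/2$. Suppose that $\mathcal N(\lambda)\le C\lambda^{-\beta}$ and $\mathcal N_U(\lambda)\le C\lambda^{-\beta_U}$ with $0<\beta_U\le\beta\le1$. Set*
$$
\lambda_n=n^{-\frac1{2r+1+\beta}},\qquad m_n=n^{\frac{2r+1+\beta_U}{2r+1+\beta}} .
$$

*(a) If $m\ge m_n$ and $\lambda_n^r\sqrt t\le K$, then for every law in $\mathcal F$, with probability at least $1-\eta$,*
$$
\|\hat f_{\lambda_n}-f_*\|_{\mathcal H}\le C\lambda_n^r\sqrt t,\qquad\|\hat f_{\lambda_n}-f_*\|_Z\le C\lambda_n^{r+1/2}\sqrt t .
$$

*(b) Under (B1), the lower bounds of Theorem 2.5 hold with $\mathcal F$ and $\lambda_n$ in place of $\mathcal P$ and $\lambda_*$, for every $m$ and every estimator.*

*(c) Under (B1) and (B2), let $r>0$, $m\to\infty$ and $m/m_n\to0$. Then for all large $n$ and every $\lambda\in(0,1]$,*
$$
\sup_{\mathcal F}\mathbb P\Big[\|\hat f_\lambda-f_*\|_Z\ge c\,m^{-\frac{r+1/2}{2r+1+\beta_U}}\ \text{ or }\ \|\hat f_\lambda-f_*\|_{\mathcal H}\ge c\Big]\ge\frac14 .
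$$

Below the threshold $m_n$, GRS therefore either misses the minimax rate in $L^2(Z)$ or fails to be uniformly consistent in $\mathcal H$, whatever the sequence of parameters. Part (c) is about GRS with i.i.d. auxiliary points. It does not restrict methods that integrate against $q_U$ in another way.

By comparison, (1) needs $m\gtrsim n$ to reach a rate that is slower whenever $\beta<1$. With a product kernel, a Landweber step costs $O(nm(n+m))$ operations (Germain, 2026). Taking $m\asymp m_n$ rather than $m=n$ lowers this cost from $n^3$ to $n^2m_n$.

### 3.2 Densities outside the hypothesis space

**Corollary 3.2.** *Consider the design of Section 2.2.2. Let $f_*$ be bounded and belong to $H^s([0,1]^{d+1})$ for some $s>0$. Let $\bar r\ge1/2$ and $m\ge n^{(2s+1)/(2s+d+1)}$.*

*(a) For a Sobolev kernel with $\tau\ge s$ and $\lambda=n^{-2\tau/(2s+d+1)}$,*
$$\|\hat f_\lambda-f_*\|_Z=O_{\mathbb P}\big(n^{-s/(2s+d+1)}\big).$$

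*(b) For the Gaussian kernel with $\gamma=n^{-1/(2s+d+1)}$ and $\lambda=1/n$, the same holds with an additional factor $(\log n)^{d+1}$.*

This is the classical rate for smoothness $s$ in dimension $d+1$ (see Efromovich, 2007, for $d=1$). For instance, $n^{1/3}$ auxiliary points suffice when $s=2$ and $d=10$.

## 4 Conclusion

The error of GRS splits into one term for each sample, and each term has its own dimension. The resulting rates are minimax in the abstract framework. For CDE, they show that the existing estimator is rate optimal and identify how many auxiliary points it requires. Our parameter choices depend on the smoothness and the capacity. Data-driven choices, and step sizes obtained by line search, are not covered here.

## References

- Bauer, F., Pereverzev, S., Rosasco, L. (2007). On regularization algorithms in learning theory. *J. Complexity* 23.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
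- Blanchard, G., Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.
- Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- Della Vecchia, A., Filipović, D., Schneider, P. (2025). Kernel density machines. arXiv:2504.21419.
- Edmunds, D., Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press.
- Efromovich, S. (2007). Conditional density estimation in a regression setting. *Ann. Statist.* 35.
- Fischer, S., Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21.
- Germain, G. (2026). The general regularisation scheme applied to conditional density estimation. arXiv:2605.09717.
- Graham, B., Niu, F., Powell, J. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. NBER working paper.
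- Guo, Z.-C., Lin, S.-B., Zhou, D.-X. (2017). Learning theory of distributed spectral algorithms. *Inverse Problems* 33.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Holzmann, H., Meister, A. (2026). Local polynomial density ratio estimation. arXiv:2609.38412.
- Lin, J., Cevher, V. (2020). Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *JMLR* 21.
- Liu, R.-R., Guo, Z.-C. (2026). Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785.
- Lu, S., Mathé, P., Pereverzev, S. (2020). Balancing principle in supervised learning for a general regularization scheme. *Appl. Comput. Harmon. Anal.* 48.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
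- Nguyen, D. H., Zellinger, W., Pereverzyev, S. (2024). On regularized Radon–Nikodym differentiation. *JMLR* 25.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Schuster, I., Mollenhauer, M., Klus, S., Muandet, K. (2020). Kernel conditional density operators. *AISTATS*.
- Sugiyama, M., Takeuchi, I., Suzuki, T., Kanamori, T., Hachiya, H., Okanohara, D. (2010). Conditional density estimation via least-squares density ratio estimation. *AISTATS*.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Zellinger, W., Kindermann, S., Pereverzyev, S. (2023). Adaptive learning of density ratios in RKHS. *JMLR* 24.

## A Supplementary material

### A.1 Standard tools

In (F1) and (F2), $\bar W$ is the mean of $N$ i.i.d. centred variables $W_i$ in a separable Hilbert space.

**(F1)** If $\|W_1\|\le M$ and $\mathbb E\|W_1\|^2\le v$, then with probability at least $1-\delta$ (Pinelis, 1994),
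$$\|\bar W\|\le\sqrt{2v\log(2/\delta)/N}+2M\log(2/\delta)/N.$$

**(F2)** For $p\ge2$, we have $\mathbb E\|\bar W\|^p\le(C\sqrt{p/N})^p\,\mathbb E\|W_1\|^p$. This follows from symmetrisation and the Kahane–Khintchine inequality.

**(F3)** Let $B_i$ be i.i.d. operators with $0\preceq B_i\preceq MI$, $\operatorname{Tr}B_i\le1/\lambda$ and $\|\mathbb EB_1\|\le v$, where $v\ge1$. With $l=\log(8/(\lambda\delta))$ and probability at least $1-\delta$,
$$
\Big\|\frac1N\sum_iB_i-\mathbb EB_1\Big\|\le\sqrt{\frac{2Mvl}N}+\frac{2Ml}{3N}.
$$
Indeed, if $\mathbb E(B_1-\mathbb EB_1)^2\preceq\Sigma$, the operator Bernstein inequality (Minsker, 2017; Lin & Cevher, 2020, Lemma 26) gives this bound with $\|\Sigma\|$ for $Mv$ and $\log(4\operatorname{Tr}\Sigma/(\|\Sigma\|\delta))$ for $l$. Take for $\Sigma$ the operator $M\mathbb EB_1$ with its top eigenvalue raised to $Mv$, so that $\operatorname{Tr}\Sigma/\|\Sigma\|\le2/\lambda$.

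**(F4)** For positive operators and $0<r\le1$, the relation $A\preceq B$ implies $A^r\preceq B^r$, and in general $\|A^r-B^r\|\le\|A-B\|^r$ (Bhatia, 1997). For $r\ge1$ and compact $0\preceq A,B\preceq I$, expansion in the two eigenbases gives $\|A^r-B^r\|_{\rm HS}\le r\|A-B\|_{\rm HS}$.

**(F5)** Let $J\ge8$, and let laws $P_\theta$ and targets $f_\theta$ be indexed by $\theta\in\{0,1\}^J$. Suppose that $\mathrm{KL}(P_\theta,P_0)\le J/200$ and that, in some norm, $\|f_\theta-f_{\theta'}\|\ge\delta\sqrt{|\theta-\theta'|_1/J}$. Then every estimator satisfies $\max_\theta P_\theta[\|\tilde f-f_\theta\|\ge\delta/6]\ge1/4$. This combines Lemma 2.9 and Theorem 2.5 of Tsybakov (2009), with $\alpha=1/16$.

### A.2 Verification of the examples

*Product kernels.* Write $\mathcal L=\mathcal L_X\otimes\mathcal L_U$ and $k_u=k_U(\cdot,u)$. In an eigenbasis of $\mathcal L_X$, the operator $\mathbb EA_{(X,u)}$ is block diagonal. Its $i$th block has rank at most one and norm $\sigma_i^X\langle k_u,(\sigma_i^X\mathcal L_U+\lambda)^{-1}k_u\rangle$, which is largest for $i=1$. Averaging over $u$ gives the formula for $\mathcal N_U$. Since $\sigma_1^X\le1$, we also get
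$$
a_U(u)\le\langle k_u,(\mathcal L_U+\lambda)^{-1}k_u\rangle. \tag{6}
$$
The number of pairs with $\sigma_i^X\sigma_l^U\ge\lambda$ is of order $\lambda^{-\beta}$, because $\sum_l(\sigma_l^U)^\beta<\infty$.

For (B2), let $\varphi$ be a top eigenfunction of $\mathcal L_X$. It can be chosen nonnegative, since for $k_X\ge0$ taking absolute values does not decrease the Rayleigh quotient in $L^2(X)$. Let $E_\lambda$ be spanned by the eigenfunctions of $\mathcal L_U$ with $\sigma_1^X\sigma_l^U\ge\lambda$.

*Sobolev kernels.* The eigenvalue estimate is classical (Edmunds & Triebel, 1996). On $[0,1]^p$ with $p<2\tau$, the Gagliardo–Nirenberg inequality gives
$$
\|h\|_\infty^2\le C\lambda^{-p/(2\tau)}\big(\|h\|_2^2+\lambda\|h\|_{H^\tau}^2\big).
$$
The case $p=d+1$ bounds $a$. To bound $a_U$, apply the case $p=1$ to $h(x,\cdot)$, integrate in $x$, and use $\int\|h(x,\cdot)\|_{H^\tau}^2dx\le C\|h\|_{H^\tau}^2$. For (B2), take $\varphi=1$ and the trigonometric polynomials of degree at most $c\lambda^{-1/(2\tau)}$.

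*Gaussian kernels.* We work on $[0,1]^p$. Differentiating the reproducing identity gives
$$|\partial^\alpha h|\le(\sqrt2/\gamma)^{|\alpha|}\sqrt{\alpha!}\,\|h\|_{\mathcal H}.$$
Each point $z$ lies in a subcube $I$ of side $\gamma/4$. On $I$, the function $h$ differs from a Taylor polynomial $P$ of degree $D$ by at most $C2^{-D}\|h\|_{\mathcal H}$. This is at most $\sqrt\lambda\|h\|_{\mathcal H}$ for some $D\le C\log(e/\lambda)$. Expansion in Legendre polynomials gives $\sup_IP^2\le(D+1)^{2p}|I|^{-1}\int_IP^2$. Hence $h(z)^2\le C(D+1)^{2p}\gamma^{-p}\|h\|_\lambda^2$. Use $p=d+1$ to bound $a$, and $p=1$ together with (6) to bound $a_U$.

## B Proofs

We begin with the Hoeffding decomposition. For a bounded Hilbert-valued function $W$, put $W_X(x)=\mathbb EW(x,U)$, $W_U(u)=\mathbb EW(X,u)$ and $W_0=W-W_X-W_U+\mathbb EW(Z)$. Then
$$
\frac1{nm}\sum_{i,j}W(x_i,u_j)-\mathbb EW(Z)=S_X+S_U+S_0, \tag{7}
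$$
where $S_X$ and $S_U$ are the centred sample means of $W_X$ and $W_U$, and $S_0$ is the mean of $W_0$ over the grid. The function $W_0$ is centred in each variable. All summands are therefore orthogonal, and
$$
\mathbb E\|S_X+S_U+S_0\|^2\le\frac{\mathbb E\|W_X(X)\|^2}n+\frac{\mathbb E\|W_U(U)\|^2}m+\frac{\mathbb E\|W(Z)\|^2}{nm}. \tag{8}
$$

**Proof of Lemma 2.2.** Take $W(z)=\mathcal L_\lambda^{-1/2}\zeta_z$, so that $\|W(z)\|_{\rm HS}^2\le a(z)\le1/\lambda$. With $G_u=\mathbb E\zeta_{(X,u)}$,
$$
\|W_U(u)\|_{\rm HS}^2\le\|\mathcal L_\lambda^{-1/2}G_u^{1/2}\|^2\operatorname{Tr}G_u\le a_U(u). \tag{9}
$$
Likewise $\|W_X(x)\|_{\rm HS}^2\le a_X(x)$. By (F1), each of $S_X$, $S_U$ and $\mathcal L_\lambda^{-1/2}(\hat b-b)$ has norm at most $C\varepsilon$ outside an event of probability $\eta/4$.

For $S_0$, apply (F2) to the sum over $i$ given $(u_j)$, and then to the sum over $j$ given $x_1$. This yields
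$$
\mathbb E\|S_0\|_{\rm HS}^p\le\big(C\sqrt{p/n}\big)^p\,\mathbb E\Big\|\frac1m\sum_jW_0(x_1,u_j)\Big\|_{\rm HS}^p\le\Big(\frac{Cp}{\sqrt{\lambda nm}}\Big)^p .
$$
Markov's inequality with $p=2t$ gives $\|S_0\|_{\rm HS}\le Ct/\sqrt{\lambda nm}\le C\varepsilon$ outside an event of probability $\eta/4$. ∎

**Proof of Lemma 2.3.** Let $B_x=m^{-1}\sum_jA_{(x,u_j)}$. Write $\mathbb E_X$ and $\mathbb P_X$ for integration over $X$ with $(u_j)$ fixed. Apply (F3) to the operators $\mathbb E_XA_{(X,u_j)}$, with $M=\mathcal N_U^\infty$ and $v=1$. By (4), with probability at least $1-\eta/3$,
$$
\|\mathbb E_XB_X-\mathcal L\mathcal L_\lambda^{-1}\|\le1/8 .
$$

Next fix $x$ and apply (F3) with $M=\mathcal N^\infty$, $v=\mathcal N_X^\infty$ and $\delta=\lambda\eta/24$, so that $l\le2\ell$. It shows that $\|B_x\|$ exceeds
$$M_0=2\mathcal N_X^\infty+3\ell\mathcal N^\infty/m$$
with probability at most $\lambda\eta/24$. By Fubini's theorem and Markov's inequality, $\mathbb P_X[\|B_X\|>M_0]\le\lambda/8$ with probability at least $1-\eta/3$. Since $\|B_x\|\le1/\lambda$, the truncated operator $B'_x=B_x\mathbf 1\{\|B_x\|\le M_0\}$ then satisfies $\|\mathbb E_XB'_X-\mathbb E_XB_X\|\le1/8$.

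Condition on a sample $(u_j)$ with these two properties. By (4), $M_0\ell/n\le3/400$. So (F3) with $M=M_0$ and $v=2$ gives $\|n^{-1}\sum_iB'_{x_i}-\mathbb E_XB'_X\|\le1/4$ with probability at least $1-\eta/3$. Altogether,
$$
\mathcal L_\lambda^{-1/2}\hat{\mathcal L}\mathcal L_\lambda^{-1/2}\succeq\frac1n\sum_iB'_{x_i}\succeq\mathcal L\mathcal L_\lambda^{-1}-\frac12I,
$$
which gives $\hat{\mathcal L}_\lambda\succeq\mathcal L_\lambda/2$. ∎

The next lemma is deterministic. It follows the arguments used for regression by Guo et al. (2017) and Lu et al. (2020), but lets the scale $\mu$ of the norm differ from $\lambda$.

**Lemma B.1.** *Let $\mu\in(0,1]$ and $Q\ge1$ satisfy $\mathcal L_\mu\preceq Q^2\hat{\mathcal L}_\mu$. One can always take $Q=1+\Delta_\mu/\sqrt\mu$.*

*(i) If $\lambda\ge\mu$, then $\|g_\lambda(\hat{\mathcal L})h\|_\mu\le CQ^2\|\mathcal L_\mu^{-1/2}h\|_{\mathcal H}$ for all $h\in\mathcal H$.*

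*(ii) If $\lambda\le\mu$, $\alpha\in\{0,1/2\}$ and $r+\alpha\le\bar r$, then*
$$
\|\hat{\mathcal L}_\mu^\alpha\rho_\lambda(\hat{\mathcal L})\mathcal L^r\|\le C\mu^\alpha\big(Q\mu^r+\mathbf 1_{\{r>1/2\}}\Delta_\mu^{\min(r,1)}\big).
$$

*Proof.* Put $y=\|\hat{\mathcal L}_\mu^{1/2}h\|_{\mathcal H}\ge\sqrt\mu\|h\|_{\mathcal H}$. Then
$$
\|h\|_\mu^2=y^2+\langle(\mathcal L-\hat{\mathcal L})h,h\rangle_{\mathcal H}\le y^2+(\Delta_\mu/\sqrt\mu)\,y\,\|h\|_\mu ,
$$
so $\|h\|_\mu\le(1+\Delta_\mu/\sqrt\mu)y$. Part (i) follows from $\|\mathcal L_\mu^{1/2}\hat{\mathcal L}_\mu^{-1/2}\|\le Q$ and $\|\hat{\mathcal L}_\mu g_\lambda(\hat{\mathcal L})\|\le C$.

For $\lambda\le\mu$ we have $\sigma+\mu\le(\mu/\lambda)(\sigma+\lambda)$, so (2) gives $\|\hat{\mathcal L}_\mu^\nu\rho_\lambda(\hat{\mathcal L})\|\le C\mu^\nu$ for $\nu\le\bar r$. If $r\le1/2$, then $\|\hat{\mathcal L}_\mu^{-r}\mathcal L^r\|\le Q^{2r}\le Q$ by (F4), which proves (ii). If $r>1/2$, write $\mathcal L^r=\hat{\mathcal L}^r+(\mathcal L^r-\hat{\mathcal L}^r)$ and use (F4) with $\|\mathcal L-\hat{\mathcal L}\|_{\rm HS}\le\sqrt2\Delta_\mu$. ∎

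**Proof of Theorem 2.4.** Let $e=\hat b-\hat{\mathcal L}f_{\mathcal H}=(\hat b-b)-(\hat{\mathcal L}-\mathcal L)f_{\mathcal H}$. Then
$$
\hat f_\lambda-f_{\mathcal H}=g_\lambda(\hat{\mathcal L})e-\rho_\lambda(\hat{\mathcal L})\mathcal L^rw. \tag{10}
$$
On the event of Lemma 2.2, Lemma B.1 applies with $\mu=\lambda$ and $Q\le1+CK$. Part (i) gives $\|g_\lambda(\hat{\mathcal L})e\|_\lambda\le C\varepsilon$. The first term of (10) is thus at most $C\varepsilon$ in $L^2(Z)$ and $C\varepsilon/\sqrt\lambda$ in $\mathcal H$.

For $r>1/2$ we have $\Delta_\lambda^{\min(r,1)}\le\lambda^r+\Delta_\lambda/\sqrt\lambda$. This is clear if $r\ge1$ or $\Delta_\lambda\le\lambda$, and otherwise $\Delta_\lambda^r\le\Delta_\lambda\lambda^{r-1}\le\Delta_\lambda/\sqrt\lambda$. Part (ii) with $\alpha=0$ now bounds the second term of (10) by $C(\lambda^r+\varepsilon/\sqrt\lambda)$ in $\mathcal H$. Since $\|h\|_Z\le Q\|\hat{\mathcal L}_\lambda^{1/2}h\|_{\mathcal H}$, part (ii) with $\alpha=1/2$ bounds it by $C(\lambda^{r+1/2}+\varepsilon)$ in $L^2(Z)$. This proves (a).

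In (b), we have $\mathcal D(\lambda)\le2C_1\lambda_*^{2r+1}$ and $1/\min(n,m)\le\lambda_*^{2r+1}$. Hence
$$\varepsilon\le C\sqrt t\,\lambda_*^{r+1/2}+t\lambda_*^{2r+1/2}\le C\sqrt t\,\lambda_*^{r+1/2}\le C\sqrt\lambda,$$
and (a) applies. ∎

The lower bounds use a standard family of perturbations. Let $L\preceq I$ be a positive operator on $\mathcal H$ with orthonormal eigenvectors $e_j$ and decreasing eigenvalues $\sigma_j\asymp j^{-1/\beta}$. Given a sample size $N$ and a small constant $\epsilon$, let $J=\lceil8N^{\beta/(2r+1+\beta)}\rceil$ and
$$
h_\theta=\epsilon J^{-1/2}\sigma_{2J}^r\sum_{j=1}^J\theta_je_{J+j},\qquad\theta\in\{0,1\}^J .
$$
Then $\sigma_{2J}\asymp N^{-1/(2r+1+\beta)}$ and, for $\alpha\in\{0,1/2\}$,
$$
\begin{gathered}
\|h_\theta\|_\infty\le\|L^{-r}h_\theta\|_{\mathcal H}\le\epsilon,\qquad N\|L^{1/2}h_\theta\|_{\mathcal H}^2\le C\epsilon^2J,\\
\|L^\alpha(h_\theta-h_{\theta'})\|_{\mathcal H}\ge\epsilon\sigma_{2J}^{r+\alpha}\sqrt{|\theta-\theta'|_1/J}.
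\end{gathered} \tag{11}
$$

**Proof of Theorem 2.5.** Let $(\phi_j)$ be the trigonometric basis of $L^2[0,1]$, with $\phi_1=1$. Take $k=\sum_j\sigma_j\phi_j\otimes\phi_j$, where $\sigma_j=cj^{-1/\beta_2}$ and $2\sum_j\sigma_j\le1$. Put $e_j=\sqrt{\sigma_j}\phi_j$. Let $V$ be integer valued and independent of the design, and define
$$
\mathcal Tf(0)=0,\qquad \mathcal Tf(\pm j)=\pm\sigma_j^{-1/2}\int_0^1f\phi_j\quad(j\ge1).
$$
Then $\xi_0=0$ and $\xi_{\pm j}=\pm e_j$, so (A4) holds. All the laws of $Z$ below have a density between $1/2$ and $3/2$. Consequently $\|\cdot\|_Z\ge\|\cdot\|_2/\sqrt2$, $\mathcal N_X\le1$ and
$$\mathcal N_U=\mathcal N\le4\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le C\lambda^{-\beta_2}.$$
It suffices to treat the two terms in $\lambda_*$ separately and to let $\mathcal P$ contain all the laws constructed.

*The term in $n$.* Let $Z$ be uniform. Let $\sigma_j$ be the largest eigenvalue not exceeding $n^{-1/(2r+1+\beta_1)}$, which is of that order. Put
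$$
\mathbb P[V=\pm j]=\sigma_j^{1-\beta_1}\frac{1\pm\theta}2,\qquad\theta\in\big\{0,\tfrac12\sigma_j^{r+\beta_1}\big\},
$$
and give the remaining mass to $0$. Then (A3) holds with $f_*=0$ and $f_*=\sigma_j^re_j/2$ respectively, so (A5) holds. Also $\mathcal N_V=\sigma_j^{1-\beta_1}/(\sigma_j+\lambda)\le\lambda^{-\beta_1}$.

The $\chi^2$ divergence between the two laws of $V$ is $\sigma_j^{2r+1+\beta_1}/4\le1/(4n)$. By Pinsker's inequality, the total variation distance between the laws of the samples is below $1/2$. Any test therefore errs with probability at least $1/4$ under one of them. The targets are at distance $\sigma_j^r/2$ in $\mathcal H$ and $\sigma_j^{r+1/2}/2$ in $L^2(Z)$, which gives the claim.

*The term in $m$.* Let $T$ be the integral operator of $k$ on $L^2[0,1]$, and use (11) with $L=T$, $\beta=\beta_2$ and $N=m$. Let $V=1$, and let $Z$ have density $p=p_\theta=1+h_\theta$. Then (A3) holds with $f_*=f_\theta=\sigma_1^{-1/2}/p_\theta$. Since $\xi_V=b=\mathcal Lf_\theta$, we have $\mathcal N_V\le\|f_\theta\|_Z^2\le C$.

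The operator $\mathcal L$ varies with $\theta$, so (A5) needs to be checked. Let $\mathcal W^\alpha$ be the space with norm $\|T^{-\alpha}f\|_2$. It is the periodic Sobolev space of order $\alpha/\beta_2$, and $\mathcal W^{1/2}=\mathcal H$. Put $s=r+1/2$. As $s/\beta_2>1/2$, the space $\mathcal W^s$ is a Banach algebra embedded in $L^\infty$. By interpolation,
$$
\|fg\|_{\mathcal W^\alpha}\le C\|f\|_{\mathcal W^s}\|g\|_{\mathcal W^\alpha},\qquad0\le\alpha\le s. \tag{12}
$$
Since $\|h_\theta\|_{\mathcal W^s}\le\epsilon$, the Neumann series gives $\|1/p\|_{\mathcal W^s}\le C$ for small $\epsilon$.

The integral operator on $L^2(Z)$ is $T_pf=T(pf)$, with inverse $T_p^{-1}f=p^{-1}T^{-1}f$. By (12), this inverse maps $\mathcal W^\alpha$ to $\mathcal W^{\alpha-1}$ for $1\le\alpha\le s+1$. Interpolating between the case $\alpha=1$ and the identity shows that $T_p^{-\alpha}$ maps $\mathcal W^\alpha$ to $L^2(Z)$ for $0\le\alpha\le1$. All these maps are bounded uniformly in $\theta$. Applying $T_p^{-1}$ a total of $\lfloor s\rfloor$ times, and then the remaining fractional power, we obtain $\|T_p^{-s}f_\theta\|_Z\le C$. As $T_p^{1/2}$ is an isometry from $L^2(Z)$ onto $\mathcal H$, this is (A5).

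Finally, $h_{\theta'}-h_\theta=\sigma_1^{1/2}p_\theta p_{\theta'}(f_\theta-f_{\theta'})$. By (12), the $f_\theta$ inherit the separation in (11), up to a constant, in both $L^2[0,1]$ and $\mathcal H$. The Kullback–Leibler divergence of the sample from that for $\theta=0$ is at most $m\|h_\theta\|_2^2\le C\epsilon^2J$. For small $\epsilon$, (F5) completes the proof. ∎

**Proof of Theorem 2.7.** Let $f$ attain the minimum, and let $\|\cdot\|_{n,m}$ be the empirical $L^2$ norm on the grid. The formula for $\hat{\mathcal L}$ makes sense for any function, and
$$
\hat f_\lambda-f=g_\lambda(\hat{\mathcal L})(\hat b-\hat{\mathcal L}f_*)+g_\lambda(\hat{\mathcal L})\hat{\mathcal L}(f_*-f)-\rho_\lambda(\hat{\mathcal L})f .
$$
For any function $\psi$ and $h\in\mathcal H$, the Cauchy–Schwarz inequality gives $\langle\hat{\mathcal L}\psi,h\rangle_{\mathcal H}\le\|\psi\|_{n,m}\|\hat{\mathcal L}_\lambda^{1/2}h\|_{\mathcal H}$. Hence $\|\hat{\mathcal L}_\lambda^{-1/2}\hat{\mathcal L}\psi\|_{\mathcal H}\le\|\psi\|_{n,m}$. On the event of Lemma 2.3, (2) therefore yields
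$$
\|\hat f_\lambda-f\|_Z^2\le C\Big(\|\mathcal L_\lambda^{-1/2}(\hat b-b)\|_{\mathcal H}^2+\|\mathcal L_\lambda^{-1/2}(\hat{\mathcal L}-\mathcal L)f_*\|_{\mathcal H}^2+\|f_*-f\|_{n,m}^2+\lambda\|f\|_{\mathcal H}^2\Big).
$$
The first term has mean at most $\mathcal N_V/n$, and the third has mean $\|f_*-f\|_Z^2$.

For the second, take $W(z)=f_*(z)\mathcal L_\lambda^{-1/2}k_z$ in (8). We have
$$
\|W_U(u)\|_{\mathcal H}=\sup_{\|h\|_\lambda\le1}\mathbb E[f_*(X,u)h(X,u)]\le M\sqrt{a_U(u)},
$$
and similarly for $W_X$ and $W$. The second term thus has mean at most $M^2(\mathcal N_X/n+\mathcal N_U/m+\mathcal N/(nm))$. Markov's inequality and the triangle inequality conclude the proof. ∎

**Proof of Theorem 3.1.** (a) On $\mathcal F$ we have $|f_*|\le R$. By (3) and (5), Assumption (A6) holds with $\beta_1=\beta$ and $\beta_2=\beta_U$. For $m\ge m_n$ we have $\lambda_*=\lambda_n$, so Theorem 2.4(b) applies.

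(b) Choose an integer $i\ge r+1$ and set $f_0=\frac12\min(R,1)\mathcal L^i1$. Since $\|\mathcal L1\|_{\mathcal H}\le1$, this function satisfies the source condition with radius $R/2$. By (B1), $c_0\le f_0\le1/2$ for some $c_0>0$.

Use (11) with $L=\mathcal L$, $N=n$ and $\epsilon\le\min(c_0,R)/2$. The functions $f_\theta=f_0+h_\theta$ take values in $[0,1]$. Spreading the remaining mass $1-\int_0^1f_\theta(x,u)du$ uniformly over $[2,3]$ gives conditional laws in $\mathcal F$. The $\chi^2$ divergence of one observation from the law with $\theta=0$ is at most $(c_0^{-1}+2)\|h_\theta\|_Z^2$, and the auxiliary sample does not depend on $\theta$. For small $\epsilon$, the claim follows from (11) and (F5).

(c) We introduce constants $K\ge1$ and $\vartheta\le1$, to be fixed in Step 2. Until then, $C$ and $c$ do not depend on them, although the required size of $n$ may. Put
$$
\mu=\vartheta\,m^{-1/(2r+1+\beta_U)},\qquad\delta^2=\mu^{-\beta_U}/m .
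$$
Then $\mu^{2r+1}=\vartheta^{2r+1+\beta_U}\delta^2$, so $\delta$ has the order of the claimed lower bound. The assumption $m/m_n\to0$ gives $n\mu^{2r+1+\beta}\to\infty$, and hence $\mathcal N(\mu)/n=o(\delta^2)$.

Let $\bar{\mathcal L}=m^{-1}\sum_jG_{u_j}$ be the conditional mean of $\hat{\mathcal L}$ given $(u_j)$. Conditioning on $(u_j)$ and using Jensen's inequality gives $\mathbb E\|\mathcal L_\mu^{-1/2}(\hat{\mathcal L}-\bar{\mathcal L})\|_{\rm HS}^2\le\mathcal N(\mu)/n$. By (9), $\mathbb E\|\mathcal L_\mu^{-1/2}(\bar{\mathcal L}-\mathcal L)\|_{\rm HS}^2\le C\delta^2$. Together with (5) and Markov's inequality, this shows that for each law in $\mathcal F$, with probability at least $9/10$,
$$
\|\mathcal L_\mu^{-1/2}(\hat b-b)\|_{\mathcal H}+\|\mathcal L_\mu^{-1/2}(\hat{\mathcal L}-\bar{\mathcal L})\|_{\rm HS}\le o(\delta),\qquad\Delta_\mu\le C\delta. \tag{13}
$$
Here $o(\delta)$ is deterministic and uniform over $\mathcal F$. Since $r>0$, we have $\delta=o(\sqrt\mu)$. For large $n$, (13) thus gives $\Delta_\mu\le\sqrt\mu$, and Lemma B.1 applies with $Q=2$.

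*Step 1: the auxiliary sample produces noise of order $\delta$.* Let $\psi_1,\dots,\psi_J$ be an $L^2(U)$-orthonormal basis of $E_{K\mu}$. Set $\omega(u)=\mathbb E[f_0(X,u)\varphi(X)]$, so that $0<c_0\mathbb E\varphi(X)\le\omega\le1$. Let $S\in\mathbb R^J$ be the centred sample mean of the vectors $(\omega(u_j)\psi_l(u_j))_{l\le J}$.

The covariance $\Gamma$ of one such vector satisfies $\Gamma\preceq I$, and $\operatorname{Tr}\Gamma\ge cJ-1$ by Bessel's inequality. For $\psi\in E_{K\mu}$, (B2) gives
$$\varphi(x)^2\psi(u)^2\le\|\varphi\otimes\psi\|_{\mathcal H}^2\le\mathbb E\psi(U)^2/\mu.$$
Averaging over $x$ and maximising over $\psi$ shows that $\sum_l\psi_l(u)^2\le1/\mu$. Therefore
$$
\mathbb E[m|S|^2]=\operatorname{Tr}\Gamma,\qquad\operatorname{Var}(m|S|^2)\le\frac{4\operatorname{Tr}\Gamma}{m\mu}+2\operatorname{Tr}\Gamma^2\le3J
$$
for large $n$. As $J\to\infty$, Chebyshev's inequality gives $|S|^2\ge cJ/m\ge cK^{-\beta_U}\delta^2$ with probability tending to one.

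Put $\Pi=\mathcal L_{K\mu}^{-1/2}$. Testing against $h=\varphi\otimes\psi/\sqrt2$, with $\psi$ a unit vector of $E_{K\mu}$, we obtain on this event
$$
\|\Pi(\bar{\mathcal L}-\mathcal L)f_0\|_{\mathcal H}=\sup_{\|h\|_{K\mu}\le1}\langle(\bar{\mathcal L}-\mathcal L)f_0,h\rangle_{\mathcal H}\ge\frac{|S|}{\sqrt2}\ge cK^{-\beta_U/2}\delta. \tag{14}
$$

*Step 2: if $\lambda\le\mu$, the noise reaches the estimator.* Take $f_*=f_0$, and put $h=\hat f_\lambda-f_0$ and $e=\hat b-\hat{\mathcal L}f_0$. Work on the event where (13) and (14) hold, which has probability at least $4/5$ for large $n$. By (10),
$$
\hat{\mathcal L}h=e-\rho_\lambda(\hat{\mathcal L})e-\hat{\mathcal L}\rho_\lambda(\hat{\mathcal L})f_0 .
$$
We apply $\Pi$ and bound each term, using
$$
\|\Pi\hat{\mathcal L}g\|_{\mathcal H}\le\|g\|_Z+\Delta_\mu\|g\|_{\mathcal H}\le2\|g\|_\mu\qquad(g\in\mathcal H). \tag{15}
$$

- By (13) and (14), $\|\Pi e\|_{\mathcal H}\ge cK^{-\beta_U/2}\delta-o(\delta)$.
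- Since $\|\Pi\|\le(K\mu)^{-1/2}$, $\|\rho_\lambda(\hat{\mathcal L})\hat{\mathcal L}_\mu^{1/2}\|\le C\sqrt\mu$ and $\|\hat{\mathcal L}_\mu^{-1/2}e\|_{\mathcal H}\le C\delta$, we have $\|\Pi\rho_\lambda(\hat{\mathcal L})e\|_{\mathcal H}\le CK^{-1/2}\delta$.
- If $r>1/2$, then $(r+1/2)\min(r,1)>r$, so $\Delta_\mu^{\min(r,1)}=o(\mu^r)$. For every $r>0$, (15) and Lemma B.1(ii) thus give $\|\Pi\hat{\mathcal L}\rho_\lambda(\hat{\mathcal L})f_0\|_{\mathcal H}\le C\mu^{r+1/2}\le C\sqrt\vartheta\,\delta$.

Using (15) for $h$, we find
$$
\|h\|_Z+C\delta\|h\|_{\mathcal H}\ge\big(cK^{-\beta_U/2}-CK^{-1/2}-C\sqrt\vartheta-o(1)\big)\delta .
$$
Since $\beta_U<1$, we can fix $K$ large and then $\vartheta$ small so that the bracket stays above a positive constant. Hence $\|h\|_Z\ge c\delta$ or $\|h\|_{\mathcal H}\ge c$.

*Step 3: if $\lambda>\mu$, the bias is too large.* On the event (13), Lemma B.1(i) gives $\|g_\lambda(\hat{\mathcal L})g\|_Z\le C_2\|\mathcal L_\mu^{-1/2}g\|_{\mathcal H}$ for all $g\in\mathcal H$ and a constant $C_2$. Let $\sigma_j$ be the largest eigenvalue not exceeding $\mu/(4C_2^2)$. Then $\sigma_j\asymp\mu$ and
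$$
\|g_\lambda(\hat{\mathcal L})\mathcal Le_j\|_Z\le C_2\sigma_j/\sqrt\mu\le\tfrac12\sqrt{\sigma_j}=\tfrac12\|e_j\|_Z .
$$
With $\epsilon$ as in (b), the function $f_1=f_0+\epsilon\sigma_j^re_j$ defines a law in $\mathcal F$. Generate the experiments for $f_0$ and $f_1$ with the same $(x_i)$ and $(u_j)$. With probability at least $4/5$, (13) holds in both. The two estimators are then within $o(\delta)$ of $g_\lambda(\hat{\mathcal L})\mathcal Lf_0$ and $g_\lambda(\hat{\mathcal L})\mathcal Lf_1$ in $L^2(Z)$. The sum of their errors is therefore at least
$$
\epsilon\sigma_j^r\|e_j-g_\lambda(\hat{\mathcal L})\mathcal Le_j\|_Z-o(\delta)\ge\tfrac12\epsilon\sigma_j^{r+1/2}-o(\delta)\ge c\delta .
$$
Under one of the two laws, the error is thus at least $c\delta/2$ with probability at least $2/5$. All bounds are uniform in $\lambda$, which proves (c). ∎

**Proof of Corollary 3.2.** Put $\gamma=n^{-1/(2s+d+1)}$ in both cases. Extend $f_*$ to an element of $H^s(\mathbb R^{d+1})$, and let $f$ be obtained by discarding all frequencies larger than $1/\gamma$. Then $\|f-f_*\|_Z^2\le C\gamma^{2s}$. The Fourier expressions of the norms give $\|f\|_{\mathcal H}^2\le C\gamma^{2s-2\tau}$ in case (a) and $\|f\|_{\mathcal H}^2\le C\gamma^{-d-1}$ in case (b). In both cases $\lambda\|f\|_{\mathcal H}^2\le C\gamma^{2s}$.

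We have $n=\gamma^{-(2s+d+1)}$ and $m\ge\gamma^{-(2s+1)}$. By Sections 2.2.2 and 2.2.3, the quantity $\mathcal N^\infty/n+\mathcal N_U^\infty/m$ is at most $C\gamma^{2s}$ in case (a) and $C\gamma^{2s}(\log n)^{2d+2}$ in case (b). Since $\mathcal N_X^\infty\le\mathcal N^\infty$ and $\ell=O(\log n)$ for fixed $\eta$, condition (4) holds for large $n$. The result follows from (3), (5) and Theorem 2.7. ∎
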